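\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\tC}{\mathcal{C}}
\newcommand{\tD}{\mathcal{D}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tV}{\mathcal{V}}
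\newcommand{\tW}{\mathcal{W}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\Mr}{\mathcal{M}_{\leq\mathbf{r}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tan}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\St}{St}

\title{A short proof of the tangent cone theorem\\ for Tucker tensor varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order optimization over tensors of bounded Tucker rank relies on the
tangent cone of this set. Gao, Peng and Yuan parametrized the cone at every
point, starting from the tangent cone theorem for matrices. We give a direct
proof of their theorem in full generality. The difficult inclusion follows from
passing to the limit in a single rank identity. The argument uses neither the
matrix theorem, nor singular values, nor compactness, and the matrix theorem
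comes out as the case of order two. The same argument shows that the cone is the
intersection of the tangent cones of the unfoldings. As a by-product, we obtain
an explicit polynomial map that is a local diffeomorphism of the ambient space
and locally carries the tangent cone onto the variety.
\end{abstract}

\section{Introduction}
The Tucker format compresses a tensor by confining each of its modes to a
subspace of small dimension; see~\cite{KB09} for a survey. Fitting such a model
amounts to minimizing a function over the \emph{Tucker tensor variety}
\begin{equation}\label{eq:variety}
  \Mr:=\{\tX\in\R^{n_1\times\cdots\times n_d}:\
  \rank(\mX_{(k)})\leq r_k\ \text{ for }k=1,\dots,d\},
\end{equation}
where $\mX_{(k)}$ is the mode-$k$ unfolding of $\tX$ and $\vr=(r_1,\dots,r_d)$
satisfies $r_k\leq n_k$. This set is in general not smooth at points where some
rank falls below its bound. At those points, search directions and optimality
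conditions are expressed through the Bouligand tangent cone. Its explicit
parametrization is the main theorem of Gao, Peng and
Yuan~\cite[Theorem~1]{GPY25a}, and the purpose of this paper is to prove that
theorem in a simpler way.

\paragraph{Related work and motivation}
The matrix case came first. The tangent cone to the real matrices of bounded rank
was described by Schneider and Uschmajew~\cite[Theorem~3.2]{SU15}, after a
closely related result of Cason, Absil and Van Dooren~\cite[Theorem~6.1]{CAV13}.
Its difficult half is the upper bound on the cone. Olikier, Mlinari\'c, Absil and
Uschmajew~\cite{OMAU25} found a gap in that half of the proof in~\cite{SU15}.
They gave a short complete proof, which extracts a convergent subsequence of
orthonormal frames in the left kernels of the approximating matrices.

For tensors, Kutschan~\cite{Kut18} deduced the tangent cone of tensor train
varieties from the matrix theorem and sketched the Tucker case of order three.
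The proof in~\cite{GPY25a}, valid for every order, also starts from the matrix
theorem. It refines that theorem to a $3\times3$ block form, applies the
refinement to each unfolding through a singular value decomposition (SVD) of the
unfolded core, and reassembles the blocks into a tensor. Yang, Gao and
Yuan~\cite{YGY25} later took a different route, based on error bounds and
directional derivatives of singular values. Their method also covers hierarchical
formats and second-order tangent sets, which we do not treat.

The parametrization has since been used to study
desingularizations~\cite{GPY24}, normal cones, and methods that converge to
stationary points~\cite{GPY25b}. It is therefore useful to have a proof that
starts from the definitions and can be checked in a few minutes.

\paragraph{Contributions}
A tangent vector at $\tX$ is a limit of quotients $(\tY-\tX)/t$ with
$\tY\in\Mr$. The obstacle is that the column spaces of $\mX_{(k)}$ and
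$\mY_{(k)}$ need not be nested, so that together they may span more than $r_k$
dimensions. We remove the obstacle by subtracting from $\tY$, in place of $\tX$,
the tensor
\[
  \Phi(\tY):=\tX\times_1\big(\mY_{(1)}\mX_{(1)}^\dagger\big)\cdots
  \times_d\big(\mY_{(d)}\mX_{(d)}^\dagger\big).
\]
The map $\Phi$ is polynomial and fixes $\tX$, and the column spaces of
$\Phi(\tY)$ lie in those of $\tY$ in every mode. Hence the subtraction creates
no new column directions, and the rank bounds pass to the limit. After this step,
it remains only to name orthonormal bases.

The theorem and the intersection rule are due to~\cite{GPY25a}, and for the easy
inclusion we use the curve from that paper. Our contribution is the proof of the
difficult inclusion by means of $\Phi$, together with the local normal form in
Proposition~\ref{prop:chart}. We are not aware of either in the literature. The
formula for $\Phi$ is modeled on tensor CUR
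decompositions~\cite{CC10,CHHN21}; see section~\ref{subsec:discussion}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation. The whole proof is in
sections~\ref{subsec:rank} and~\ref{subsec:cone}, and the rest of
section~\ref{sec:geometry} contains consequences and a comparison with earlier
proofs. Section~\ref{sec:conclusion} concludes.

\section{Tangent cones and Tucker decomposition}\label{sec:prelim}
This section recalls the standard definitions. We write
$\E:=\R^{n_1\times\cdots\times n_d}$ and $[d]:=\{1,\dots,d\}$.

The (Bouligand) \emph{tangent cone} $\Tan_\tX C$ of a set $C\subseteq\E$ at
$\tX\in C$ consists of all limits
\[
  \tV=\lim_{i\to\infty}\frac{\tX^{(i)}-\tX}{t^{(i)}},
  \qquad \tX^{(i)}\in C,\quad t^{(i)}>0,\quad t^{(i)}\to0 .
\]
Allowing negative $t^{(i)}$ would change nothing in what follows.

\subsection{Matrices}
We denote by $\Span(\mA)$ the column space of a matrix $\mA$, by $\St(r,n)$ the
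set of $n\times r$ matrices with orthonormal columns, and by
$\mathcal{O}(n)=\St(n,n)$ the orthogonal group. Blocks with no rows or no columns
are allowed. The Moore--Penrose inverse is written $\mA^\dagger$; the proof of
Theorem~\ref{thm:main} uses only the property $\mA\mA^\dagger\mA=\mA$. The set
$\R^{m\times n}_{\leq r}$ of matrices of rank at most $r$ is closed, being
defined by the vanishing of minors.

\subsection{Tucker tensors}
The columns of the unfolding $\mY_{(k)}\in\R^{n_k\times n_{-k}}$, where
$n_{-k}:=\prod_{j\neq k}n_j$, are the mode-$k$ fibers of $\tY\in\E$. The mode-$k$
product is defined by $(\tY\times_k\mA)_{(k)}=\mA\mY_{(k)}$. Products in distinct
modes commute, and
\begin{equation}\label{eq:unfold}
  \big(\tY\times_{j=1}^d\mA_j\big)_{(k)}=\mA_k\mY_{(k)}\mK^\T,
\end{equation}
where $\mK$ is the Kronecker product of the $\mA_j$ with $j\neq k$. For
$\mS_k\in\St(r_k,n_k)$, we have
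\begin{equation}\label{eq:subspace}
  \tY=\tC\times_{k=1}^d\mS_k\ \text{ for some }\tC
  \iff \Span(\mY_{(k)})\subseteq\Span(\mS_k)\ \text{ for all }k\in[d].
\end{equation}
Indeed, ``$\Rightarrow$'' follows from~\eqref{eq:unfold}. For ``$\Leftarrow$'',
each product $\times_k(\mS_k\mS_k^\T)$ fixes $\tY$, so one can take
$\tC=\tY\times_{k=1}^d\mS_k^\T$.

The \emph{Tucker rank} of $\tX$ is the tuple $\underline{\vr}$ with entries
$\underline{r}_k=\rank(\mX_{(k)})$. A \emph{Tucker decomposition} is a
representation $\tX=\tG\times_{k=1}^d\mU_k$ with
$\mU_k\in\St(\underline{r}_k,n_k)$. It satisfies
$\Span(\mX_{(k)})=\Span(\mU_k)$ and
\begin{equation}\label{eq:core}
  \tX\times_k\mB=\tG\times_k(\mB\mU_k)\times_{j\neq k}\mU_j
  \qquad\text{for all }\mB\in\R^{n_k\times n_k}.
\end{equation}
Finally, let $\tD_k:=\{\tY\in\E:\rank(\mY_{(k)})\leq r_k\}$. Since
$\Mr\subseteq\tD_k$, a vector tangent to $\Mr$ is tangent to $\tD_k$.

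\section{Local geometry of Tucker tensor varieties}\label{sec:geometry}
We first prove a rank bound for tangent vectors and then read off the
parametrization. Throughout the section, $\tX\in\Mr$ is fixed.

\subsection{A rank bound for tangent vectors}\label{subsec:rank}
With any $\tV\in\E$ we associate
\begin{equation}\label{eq:split}
  \mA_j:=\mV_{(j)}\mX_{(j)}^\dagger\quad(j\in[d])
  \qquad\text{and}\qquad
  \tW:=\tV-\sum_{j=1}^d\tX\times_j\mA_j .
\end{equation}

\begin{lemma}\label{lem:rank}
Let $k\in[d]$. If $\tV\in\Tan_\tX\tD_k$, then
$\rank\,[\,\mX_{(k)}\ \ \mW_{(k)}\,]\leq r_k$.
\end{lemma}

\begin{proof}
Consider the polynomial map
\[
  F(\tY):=\tY-\tX\times_{j=1}^d\big(\mY_{(j)}\mX_{(j)}^\dagger\big).
\]
Each product $\times_j(\mX_{(j)}\mX_{(j)}^\dagger)$ fixes $\tX$. Hence
$F(\tX)=0$, and the product rule gives $\D F(\tX)[\tV]=\tW$.
By~\eqref{eq:unfold}, the matrix $F(\tY)_{(k)}$ has $\mY_{(k)}$ as a left factor,
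so
\begin{equation}\label{eq:key}
  \rank\,\big[\,\mY_{(k)}\ \ \ t^{-1}F(\tY)_{(k)}\,\big]=\rank(\mY_{(k)})
  \qquad\text{for all }\tY\in\E,\ t\neq0 .
\end{equation}
Take $\tX^{(i)}\in\tD_k$ and $t^{(i)}\to0$ with
$(\tX^{(i)}-\tX)/t^{(i)}\to\tV$. Then $\tX^{(i)}\to\tX$ and
$F(\tX^{(i)})/t^{(i)}\to\D F(\tX)[\tV]=\tW$. By~\eqref{eq:key}, the matrix
$[\,\mX_{(k)}\ \ \mW_{(k)}\,]$ is thus a limit of matrices of rank at most $r_k$.
\end{proof}

\subsection{Parametrization of the tangent cone}\label{subsec:cone}
We can now prove the theorem of Gao, Peng and Yuan.

\begin{theorem}[{\cite[Theorem~1]{GPY25a}}]\label{thm:main}
Let $\tX=\tG\times_{k=1}^d\mU_k$ be a Tucker decomposition of a tensor of Tucker
rank $\underline{\vr}\leq\vr$. A tensor $\tV$ belongs to $\Tan_\tX\Mr$ if and
only if
\begin{equation}\label{eq:param}
  \tV=\tC\times_{k=1}^d[\,\mU_k\ \ \mU_{k,1}\,]
  +\sum_{k=1}^d\tG\times_k(\mU_{k,2}\mR_{k,2})\times_{j\neq k}\mU_j
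\end{equation}
for some $\tC\in\R^{r_1\times\cdots\times r_d}$,
$\mR_{k,2}\in\R^{(n_k-r_k)\times\underline{r}_k}$,
$\mU_{k,1}\in\St(r_k-\underline{r}_k,n_k)$ and $\mU_{k,2}\in\St(n_k-r_k,n_k)$
with $[\,\mU_k\ \mU_{k,1}\ \mU_{k,2}\,]\in\mathcal{O}(n_k)$ for all $k\in[d]$.
\end{theorem}

\begin{proof}
In both parts we abbreviate $\mS_k:=[\,\mU_k\ \ \mU_{k,1}\,]\in\St(r_k,n_k)$.

\emph{Sufficiency.} Given~\eqref{eq:param}, put $\tV_0:=\tC\times_{k=1}^d\mS_k$
and $\mB_k:=\mU_{k,2}\mR_{k,2}\mU_k^\T$, and consider
\[
  \gamma(t):=(\tX+t\tV_0)\times_{k=1}^d(\mI+t\mB_k).
\]
The columns of $(\tX+t\tV_0)_{(k)}$ lie in $\Span(\mS_k)$, so $\gamma(t)\in\Mr$
by~\eqref{eq:unfold}. Moreover, $\gamma(0)=\tX$, and
$\gamma'(0)=\tV_0+\sum_k\tX\times_k\mB_k=\tV$ by~\eqref{eq:core}. Hence
$\tV\in\Tan_\tX\Mr$.

\emph{Necessity.} Let $\tV\in\Tan_\tX\Mr$. By Lemma~\ref{lem:rank}, the space
$\Span(\mU_k)+\Span(\mW_{(k)})$ has dimension at most $r_k$. We can therefore
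complete $\mU_k$ to $[\,\mU_k\ \mU_{k,1}\ \mU_{k,2}\,]\in\mathcal{O}(n_k)$ in
such a way that $\Span(\mW_{(k)})\subseteq\Span(\mS_k)$. Inserting
$\mI=\mS_k\mS_k^\T+\mU_{k,2}\mU_{k,2}^\T$ in front of $\mA_k$
in~\eqref{eq:split} gives
\[
  \tV=\Big(\tW+\sum_{k=1}^d\tX\times_k(\mS_k\mS_k^\T\mA_k)\Big)
  +\sum_{k=1}^d\tX\times_k(\mU_{k,2}\mU_{k,2}^\T\mA_k).
\]
For every $j$, each term in the large parentheses has its mode-$j$ fibers in
$\Span(\mS_j)$. By~\eqref{eq:subspace}, these terms add up to
$\tC\times_{k=1}^d\mS_k$ for some $\tC$. By~\eqref{eq:core}, the last sum is the
sum in~\eqref{eq:param} with $\mR_{k,2}:=\mU_{k,2}^\T\mA_k\mU_k$.
\end{proof}

No case distinction was needed. The proof covers $\tX=0$, points where only some
modes are rank-deficient, and modes with $r_k=n_k$.

The tensor $\tW$ depends only on $\tX$ and $\tV$, so Lemma~\ref{lem:rank} may be
applied with a different approximating sequence in each mode. This yields the
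intersection rule~\cite[Corollary~1]{GPY25a}, which is the equivalence of (i)
and (ii) below. Let
\[
  \mP_k:=\mI-\mX_{(k)}\mX_{(k)}^\dagger
  \qquad\text{and}\qquad
  \mQ_k:=\mI-\mX_{(k)}^\dagger\mX_{(k)}
\]
be the orthogonal projectors onto the kernels of $\mX_{(k)}^\T$ and $\mX_{(k)}$.

\begin{corollary}\label{cor:equiv}
For $\tV\in\E$, the following statements are equivalent:
\begin{enumerate}
\item[\rm(i)] $\tV\in\Tan_\tX\Mr$;
\item[\rm(ii)] $\mV_{(k)}\in\Tan_{\mX_{(k)}}\R^{n_k\times n_{-k}}_{\leq r_k}$
  for all $k\in[d]$;
\item[\rm(iii)] $\rank\,[\,\mX_{(k)}\ \ \mW_{(k)}\,]\leq r_k$ for all $k\in[d]$;
\item[\rm(iv)] $\rank(\mP_k\mV_{(k)}\mQ_k)\leq r_k-\underline{r}_k$
  for all $k\in[d]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Unfolding is a linear isomorphism, so (ii) says that $\tV\in\Tan_\tX\tD_k$ for
all $k$. Thus (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{lem:rank}.
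The proof of necessity in Theorem~\ref{thm:main} derives~\eqref{eq:param} from
(iii) alone, so (iii) implies (i).

For $j\neq k$, the projector $\mP_k$ annihilates $(\tX\times_j\mA_j)_{(k)}$
by~\eqref{eq:unfold}. Therefore
\begin{equation}\label{eq:PW}
  \mP_k\mW_{(k)}=\mP_k(\mV_{(k)}-\mA_k\mX_{(k)})=\mP_k\mV_{(k)}\mQ_k .
\end{equation}
Since $\rank\,[\,\mX_{(k)}\ \ \mW_{(k)}\,]
=\underline{r}_k+\rank(\mP_k\mW_{(k)})$, statements (iii) and (iv) are equivalent.
\end{proof}

\paragraph{Connection to matrix varieties}
Let $d=2$ and $r_1=r_2=r$. The map in Lemma~\ref{lem:rank} becomes
$F(\mY)=\mY-\mY\mX^\dagger\mY$, and the two matrices in (iv) are transposes of
each other. We obtain
\[
  \Tan_\mX\R^{m\times n}_{\leq r}
  =\big\{\mV:\ \rank\big((\mI-\mX\mX^\dagger)\mV(\mI-\mX^\dagger\mX)\big)
  \leq r-\rank(\mX)\big\},
\]
which is the matrix theorem~\cite[Theorem~3.2]{SU15} in the form
of~\cite[Theorem~4.1]{OMAU25}.

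\subsection{A local normal form}
The splitting~\eqref{eq:split} is linear in $\tV$ and is defined on all of $\E$.
Substituting it into a curve of the kind used in Theorem~\ref{thm:main} produces
a polynomial map
\[
  \Psi:\E\to\E,\qquad \Psi(\tV):=(\tX+\tW)\times_{k=1}^d(\mI+\mA_k),
\]
which does not depend on $\vr$. It shows that, near $\tX$, the variety is its
tangent cone up to a change of coordinates.

\begin{proposition}\label{prop:chart}
We have $\Psi(0)=\tX$, $\D\Psi(0)=\mathrm{id}$ and
$\Psi(\Tan_\tX\Mr)\subseteq\Mr$. Moreover, there is an open neighborhood $N$ of
$0$ in $\E$, depending only on $\tX$, such that $\Psi$ is a diffeomorphism from
$N$ onto an open neighborhood of $\tX$ and
\[
  \Psi(N\cap\Tan_\tX\Mr)=\Psi(N)\cap\Mr .
\]
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:chart}.
\end{proof}

In particular, $\Psi(t\tV)=\tX+t\tV+O(t^2)$, so the restriction of $\Psi$ to the
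tangent cone is a retraction at $\tX$.

\subsection{Discussion: comparison with earlier proofs}\label{subsec:discussion}
The most elementary complete proof of necessity known to us
combines~\cite[\S5.1]{OMAU25} with~\cite[\S2.1 and \S3.2]{GPY25a}. It has four
stages: 1)~the matrix theorem, by compactness of a Stiefel manifold; 2)~its
refinement to a $3\times3$ block form; 3)~the application of this form to each
unfolding, with an SVD of the unfolded core and adapted bases on both the column
side and the row side; 4)~a computation showing that $\tV$ minus $d$ suitable
terms lies in $\bigotimes_k\Span(\mS_k)$. There the terms to be subtracted are
defined from the blocks, and so they become available only after the first three
stages. Here they appear at the outset as the derivative of $\Phi$, and
Lemma~\ref{lem:rank} bounds the column spaces of the remainder directly. The
first three stages and the computation in the fourth are replaced
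by~\eqref{eq:key}. In comparison with~\cite{YGY25}, no error bound and no
perturbation theory for singular values is required.

Several ingredients have precedents. The idea of subtracting $d$ terms from $\tV$
and then applying~\eqref{eq:subspace} is taken from~\cite{GPY25a}. The matrices
$\mP_k\mA_k\mU_k$ are the factor variations in the tangent space projection of
Koch and Lubich~\cite{KL10}. Tensor CUR decompositions~\cite{CC10,CHHN21}
multiply a subtensor, in each mode, by a matrix of fibers times a pseudoinverse;
$\Phi$ has this shape, with the base point $\tX$ in the role of the subtensor.
Finally, $\mY-\mY\mX^\dagger\mY$ resembles a Schur complement whose inverse is
frozen at the base point. Schur complements are a classical tool for the local
study of matrix rank (see~\cite[Theorem~S2.1]{Con26} for a recent application to
tangent cones), and Proposition~\ref{prop:chart} is a tensor analogue of the
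normal form given by block Gaussian elimination.

\section{Conclusion and perspectives}\label{sec:conclusion}
We have derived the tangent cone of Tucker tensor varieties from the rank
identity~\eqref{eq:key}, the product rule, and the closedness of rank bounds.
Matrices and tensors of every order are handled by one argument, which also gives
the intersection rule and a local normal form. We relied on the fact that
products in distinct modes commute. In the tensor train and hierarchical formats
the relevant subspaces are nested, and it would be interesting to find the
counterparts of $\Phi$ and $\Psi$ in that setting.

\appendix
\section{Proof of Proposition~\ref{prop:chart}}\label{app:chart}
\begin{proof}
Since $\tW$ and $\mA_k$ are linear in $\tV$, we have $\Psi(0)=\tX$ and
$\D\Psi(0)[\tV]=\tW+\sum_k\tX\times_k\mA_k=\tV$. By the inverse function theorem,
$\Psi$ maps every sufficiently small open neighborhood of $0$ diffeomorphically
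onto an open neighborhood of $\tX$. By~\eqref{eq:unfold},
\begin{equation}\label{eq:chain}
  \rank\big(\Psi(\tV)_{(k)}\big)\leq\rank(\mX_{(k)}+\mW_{(k)})
  \leq\rank\,[\,\mX_{(k)}\ \ \mW_{(k)}\,]
\end{equation}
for all $\tV\in\E$ and $k\in[d]$. Hence $\Psi(\Tan_\tX\Mr)\subseteq\Mr$ by
Corollary~\ref{cor:equiv}(iii). By the same corollary, it remains to show that
both inequalities in~\eqref{eq:chain} are equalities for all small $\tV$.

The first is an equality as soon as every $\mI+\mA_j$ is invertible. For the
second, consider
\[
  \mathbf{M}:=(\mX_{(k)}+\mW_{(k)})\mX_{(k)}^\dagger .
\]
From~\eqref{eq:PW} and $\mQ_k\mX_{(k)}^\dagger=0$ we get $\mP_k\mathbf{M}=0$,
that is, $\Span(\mathbf{M})\subseteq\Span(\mX_{(k)})$. As $\tV\to0$, the matrix
$\mathbf{M}$ tends to $\mX_{(k)}\mX_{(k)}^\dagger$, which has rank
$\underline{r}_k$. For small $\tV$ we thus have
$\rank(\mathbf{M})\geq\underline{r}_k$, and so
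\[
  \Span(\mX_{(k)})=\Span(\mathbf{M})\subseteq\Span(\mX_{(k)}+\mW_{(k)}).
\]
The last space then contains $\Span(\mW_{(k)})$ as well, which gives the second
equality. None of the smallness conditions involves $\vr$.
\end{proof}

\end{document}
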